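# THE EXACT COUPLING OF REGULARIZATION PARAMETER AND MESH SIZE IN THE DIRICHLET CONTROL APPROACH TO A MODEL CAUCHY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Gong, Sun and Yan approximate an elliptic Cauchy problem by an $L^2$ Dirichlet control problem with Tikhonov parameter $\epsilon$, discretized by linear finite elements of size $h$. They obtain convergence by letting first $h\to0$ and then $\epsilon\to0$, and they ask how the two parameters should be coupled. We show that in general no a priori coupling works for all $L^2$ boundary values. Our setting is Laplace's equation on the unit square with one inaccessible side, zero Neumann data, exact Dirichlet data, and uniform meshes of right triangles with aspect ratio $\kappa$. Let $\gamma=\pi^{-1}\arctan\sqrt{2+3\kappa^{-2}}$ and $0\le s<\min\{4\gamma,3/2\}$. A rule $\epsilon(h)$ recovers every $H^s$ boundary value in the $L^2$ norm if and only if $\epsilon(h)\to0$ and $\liminf\epsilon(h)h^{-s/\gamma}>0$. For $s=0$ these conditions are incompatible: however slowly $\epsilon(h)$ tends to zero, the discrete solutions are unbounded for generic boundary values. The proof rests on a sharp stability estimate at the corners where the two boundary parts meet.

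*2020 Mathematics Subject Classification.* Primary: 65N21, 65J20; Secondary: 65N30, 49M25.

*Key words and phrases.* Cauchy problem, Dirichlet boundary control, Tikhonov regularization, finite element method, parameter choice, lower bound.

## 1. Introduction.

In the Cauchy problem for an elliptic equation, both boundary traces are measured on an accessible part $\Gamma_1$ of the boundary, and the solution is sought on the remaining part $\Gamma_2$. We work in the geometry of the numerical section of [7], namely $\Omega=(0,1)^2$, $\Gamma_2=\{0\}\times[0,1]$, and $\Gamma_1$ the union of the other three sides. The problem is

$$-\Delta y=f\ \text{ in }\Omega,\qquad y=g_D\ \text{ on }\Gamma_1,\qquad \partial_ny=g_N\ \text{ on }\Gamma_1.\tag{1}$$

Optimal control formulations of (1) were studied in [6, 10, 11]. Chang, Gong, Sun and Yan [7] take $u=y|_{\Gamma_2}\in L^2(\Gamma_2)$ as the control and use very weak solutions. Their discrete problem is

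$$\min_{v\in U_{ad}}\ \frac12\|y_h(v)-g_D\|_{0,\Gamma_1}^2+\frac\epsilon2\|v\|_{0,\Gamma_2}^2\tag{2}$$

subject to $y_h(v)\in Y^h$ and

$$(\nabla y_h(v),\nabla w)=(f,w)+(g_N,w)_{\Gamma_1}\quad\forall\,w\in Y^h,\ w|_{\Gamma_2}=0,\qquad y_h(v)|_{\Gamma_2}=Q_hv.\tag{3}$$

Here $Y^h$ is the space of continuous piecewise linear functions, and $Q_h$ is the $L^2(\Gamma_2)$ projection onto its trace space $V^h$. The attraction of the method is that it needs only $L^2$ boundary values. Theorems 3.5 and 2.6 of [7] treat the successive limits $h\to0$ and $\epsilon\to0$, and Section 5 of [7] leaves the coupling of $\epsilon$ and $h$ open.

For other discretizations of (1), upper error bounds are known. They cover the five-point scheme [14], the Lavrentiev method [1, 2] and quasi-reversibility in polygons [3]. Burman, Nechita and Oksanen [5] prove that the convergence rate in unique continuation cannot be improved without increasing the sensitivity to noise. In the abstract theory, a convergent coupling exists when the discrete forward operators converge in norm [13], while least-squares projection without regularization may diverge [12, 15]. These results do not decide the question for (2)-(3), whose forward operator is not compact and so is not a norm limit of discrete operators.

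In this paper we determine all convergent couplings on uniform meshes, for a range of Sobolev classes. Unless stated otherwise, $f=0$, $g_N=0$, $U_{ad}=L^2(\Gamma_2)$, and $g_D$ is exact. For meshes of aspect ratio $\kappa$, put

$$t_0=\frac{\kappa}{\sqrt{1+\kappa^2}},\qquad \gamma=\frac1\pi\arccos\frac{t_0}{\sqrt3}=\frac1\pi\arctan\sqrt{2+3\kappa^{-2}}\in(0.3,\,0.5).\tag{4}$$

By a *rule* we mean a positive function $\epsilon(h)$ that does not depend on $u$. For $0\le s<\min\{4\gamma,3/2\}$, Theorem 4.4 states that a rule gives $L^2(\Gamma_2)$ convergence for every $u\in H^s(\Gamma_2)$ if and only if

$$\epsilon(h)\to0\qquad\text{and}\qquad\liminf_{h\to0}\ \epsilon(h)\,h^{-s/\gamma}>0.\tag{5}$$

Three consequences follow.

- For $s=0$, the class for which the method was designed, no rule exists. The iterated limit in [7] cannot be replaced by a limit along any fixed curve $\epsilon=\epsilon(h)$.
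- For $s=1/2$ and $\kappa=1$, the critical order is $\epsilon\sim h^{\pi/(2\arctan\sqrt5)}=h^{1.365\ldots}$.
- The critical exponent depends on the shape of the triangles.

To our knowledge, neither the nonexistence of a rule nor a threshold of this kind has been shown before for a discretization of (1).

The proof reduces the question to analytic continuation from a segment in a half-plane. The exponent $\frac2\pi\arcsin(1/x_0)$ for continuation from $(0,1)$ to $x_0>1$ in the Hardy space is known from Brown and Grabovsky [4]; see also [8]. Our $1-2\gamma$ is their exponent at $x_0=\sqrt3/t_0$. We prove the variant we need by the classical three-lines argument. What is new is the reduction itself: the segment is the range of the discrete dispersion relation, and the point of evaluation is a zero of the symbol of the boundary mass matrix.

Section 2 separates variables. Section 3 proves the sharp stability estimate at the corners. Section 4 gives two-sided error bounds and the main theorem, and Section 5 contains examples.

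**Some notations.** Fix a rational $\kappa>0$. Let $h=1/M$, where $M$ and $N=\kappa M$ are integers. The mesh consists of $M\times N$ rectangles of width $h$ and height $1/N$, each cut along either diagonal. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product on $\Gamma_1$ or $\Gamma_2$.

Let $e_0=1$ and $e_k=\sqrt2\cos(k\pi x_2)$ for $k\ge1$. For $u=\sum u_ke_k$, put $\|u\|_s^2=\sum(1+k)^{2s}u_k^2$. For $0\le s<3/2$ this is an equivalent norm on $H^s(\Gamma_2)$ [9]. "Even" and "odd" refer to the reflection $x_2\mapsto1-x_2$, so $e_k$ has the parity of $k$.

We fix $\delta\in(0,1)$ and a number $\gamma_1$ with $\pi^{-1}\arccos t_0<\gamma_1<\gamma$. The positive constants $c,C,h_0,\epsilon_0$ depend only on $\kappa,s,\delta,\gamma_1$, and we always assume $h\le h_0$.

## 2. Problem reformulation.

The very weak solution with Dirichlet value $u$ on $\Gamma_2$ is

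$$y(u)=\sum_ku_kY_k(x_1)e_k(x_2),\qquad Y_k(x)=\frac{\cosh(k\pi(1-x))}{\cosh(k\pi)},$$

and

$$0\le Y_k(x)-e^{-k\pi x}\le e^{-k\pi}\qquad(0\le x\le1).\tag{6}$$

By (6) and Hilbert's inequality, $Su=y(u)|_{\Gamma_1}$ extends from finite sums to a bounded operator $L^2(\Gamma_2)\to L^2(\Gamma_1)$. It is not compact: by (6), the images of the weakly null sequence $n^{-1/2}\sum_{n<k\le2n}e_k$ have norms bounded below.

Put $S_hv=y_h(v)|_{\Gamma_1}$ and $R_h^\epsilon=(S_h^*S_h+\epsilon)^{-1}S_h^*$, so that $\|R_h^\epsilon\|\le\frac12\epsilon^{-1/2}$. For $g_D=Su$, the solution of (2)-(3) is $u_h^\epsilon=R_h^\epsilon Su\in V^h$, and

$$u_h^\epsilon-u=R_h^\epsilon(S-S_h)u-\epsilon(S_h^*S_h+\epsilon)^{-1}u.\tag{7}$$

Noncompactness alone does not make the first term large. That term would vanish if $S_h$ were $S$ followed by an orthogonal projection. We therefore need the actual form of $S_h$.

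Define $\mu(\theta)$ by $\sinh(\mu/2)=\kappa\sin(\theta/2)$, and set

$$\theta_k=k\pi/N,\qquad z_k=k\pi h=\kappa\theta_k,\qquad \mu_k=\mu(\theta_k),\qquad\rho_k=e^{-\mu_k}.$$

Then

$$cz_k\le\mu_k\le z_k,\qquad z_k-\mu_k\le Cz_k^3\qquad(0\le k\le N).\tag{8}$$

Let $e_k^h\in V^h$ be the nodal interpolant of $e_k$.

**Lemma 2.1.** *Let $0\le k\le N$.*

*(i) The $e_k^h$ form an orthogonal basis of $V^h$, with $\frac13\le\|e_k^h\|^2\le1$. Their derivatives are orthogonal, with $\|(e_k^h)'\|\ge ck$. Moreover $Q_he_k=q_ke_k^h$ with $|q_k-1|\le Cz_k^2$.*

*(ii) The value of $y_h(e_k^h)$ at the node $(mh,j/N)$ is $Y_k^h(m)e_k(j/N)$, where*

$$Y_k^h(m)=\frac{\rho_k^m+\rho_k^{2M-m}}{1+\rho_k^{2M}},\qquad 0\le Y_k^h(m)-\rho_k^m\le\rho_k^M\le e^{-ck}.\tag{9}$$

*(iii) $\|(S-S_h)e_k\|\le Ck^3h^2$.*

*Proof.* (i) Let $\psi_j$ be the hat functions on $\Gamma_2$ and $\omega_j=\int\psi_j$. The numbers $(e_k^h,\psi_j)$, $((e_k^h)',\psi_j')$ and $(e_k,\psi_j)$ equal $\omega_je_k(j/N)$ multiplied by

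$$\frac{2+\cos\theta_k}3,\qquad4N^2\sin^2\frac{\theta_k}2,\qquad\frac{\sin^2(\theta_k/2)}{(\theta_k/2)^2},$$

respectively. The vectors $(e_k(j/N))_j$ are orthogonal for the weights $\omega_j$, with squared norm $1$ for $k<N$ and $2$ for $k=N$. This gives (i).

(ii) Each side of a mesh rectangle is a leg of exactly one of its two triangles. Hence the Dirichlet integral on $Y^h$ is a sum of squared differences, with weight $1/\kappa$ on horizontal edges and $\kappa$ on vertical edges, halved on $\partial\Omega$. So (3) reads

$$y_{m+1,j}-2y_{m,j}+y_{m-1,j}+\kappa^2(y_{m,j+1}-2y_{m,j}+y_{m,j-1})=0,$$

with even reflection across $\Gamma_1$. The stated function solves this system, and the bounds in (9) follow from (8).

(iii) The number $Y_k^h(m)$ is the value of $\cosh(\xi(1-x))/\cosh\xi$ at $x=mh$, $\xi=\mu_kM$. This expression is $1$-Lipschitz in $\xi\ge0$, and $|\mu_kM-k\pi|\le Ck^3h^2$. Interpolation and the factor $q_k$ contribute $O(k^2h^2)$. ∎

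Since $S_h^*g\in V^h$, part (i) gives

$$\sum_{k=0}^N(g,S_he_k^h)^2\le\|S_h^*g\|^2\le3\sum_{k=0}^N(g,S_he_k^h)^2.\tag{10}$$

The second term of (7) imposes no coupling.

**Lemma 2.2.** *For every $u\in L^2(\Gamma_2)$, we have $\epsilon(S_h^*S_h+\epsilon)^{-1}u\to0$ as $(h,\epsilon)\to(0,0)$.*

*Proof.* These operators are contractions, so it suffices to take $u=e_k$. Let $g=\cosh(\mu_kM)e_k^h$ on the side $x_1=1$, and $g=0$ on the rest of $\Gamma_1$. By Lemma 2.1 and (8), $S_h^*g=e_k^h$ and $\|g\|\le\cosh(k\pi)$. Thus

$$\|\epsilon(S_h^*S_h+\epsilon)^{-1}e_k\|\le\|e_k-e_k^h\|+\sqrt\epsilon\cosh(k\pi)\to0.\qquad∎$$

The next lemma transfers divergence from the control to the state, in the norm used in [7].

**Lemma 2.3.** *For $v\in V^h$, we have $\|v\|\le C\|y_h(v)\|_{1/2,\Omega}$.*

*Proof.* For $w\in Y^h$ write $w(mh,\cdot)=\sum_kw_{m,k}e_k^h$. Scaling and Lemma 2.1(i) give

$$h\sum_{m,k}(1+k)^{2\sigma}w_{m,k}^2\le C\|w\|_{\sigma,\Omega}^2\qquad(\sigma=0,1).$$

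The $L^2(\Omega)$ projection onto $Y^h$ is $H^1$-stable on quasi-uniform meshes. Composing with it and interpolating gives the same inequality for $\sigma=1/2$.

For $w=y_h(v)$ with $v=\sum v_ke_k^h$, we have $w_{m,k}=v_kY_k^h(m)$. By (8) and (9), $h\sum_mY_k^h(m)^2\ge\int_0^1e^{-2k\pi x}dx\ge c/(1+k)$. The claim follows. ∎

## 3. Stability of the finite element approximation at the corners.

Let $W_h^+$ and $W_h^-$ be the spaces of even and odd functions on $\Gamma_1$ that are continuous and piecewise linear on each of the three sides. Jumps at $(1,0)$ and $(1,1)$ are allowed. The operator $S_h$ maps even functions into $W_h^+$ and odd functions into $W_h^-$. We use the norm

$$[g]_\epsilon=\big(\|S_h^*g\|^2+\epsilon\|g\|^2\big)^{1/2}.$$

Let $\varphi_0,\dots,\varphi_M$ be the hat functions on the bottom side. For $g\in W_h^\pm$ write $g(x,0)=\sum g_m\varphi_m(x)$. This section shows that, for $h^4\le\epsilon\le1$, the corner functional $g\mapsto h^{1/2}g_0$ has norm of exact order $\epsilon^{-\gamma}$ with respect to $[\cdot]_\epsilon$.

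We associate with $g$ the polynomial

$$G(\rho)=\sum_{m=0}^Mc_m\rho^m,\qquad c_m=h^{-1/2}\int_0^1g(x,0)\varphi_m(x)\,dx.\tag{11}$$

The eigenvalues of the mass matrix lie in $[h/6,h]$. Therefore

$$\sum c_m^2\le\|g(\cdot,0)\|_{L^2(0,1)}^2\le6\sum c_m^2,\qquad h^{1/2}|g_m|\le C\|g\|.\tag{12}$$

The number $\rho_*=\sqrt3-2$ solves $1+4\rho+\rho^2=0$, so $\sum\rho_*^m\varphi_m$ is orthogonal to all interior hat functions. Its products with $\varphi_0$ and $\varphi_M$ are $h/(2\sqrt3)$ and $-\rho_*^Mh/(2\sqrt3)$. Hence

$$h^{1/2}g_0=2\sqrt3\,G(\rho_*)+\rho_*^Mh^{1/2}g_M.\tag{13}$$

We also use the variable $t=(1-\rho)/(1+\rho)$, and write $\hat G(t)=G(\rho)$, and likewise for other functions. The unit disc becomes the half-plane $\operatorname{Re}t>0$. The points $e^{-\mu(\theta)}$ with $0<\theta\le\pi$ fill the segment $0<t\le t_0$, and $\rho_*$ becomes $t=\sqrt3$.

### 3.1. The upper bound.

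**Lemma 3.1.** *Let $H$ be holomorphic near the closed unit disc, let $\Lambda\ge1$, and suppose that*

$$\int_{|\rho|=1}|H|^2|d\rho|\le\Lambda^2,\qquad\int_0^\pi|H(e^{-\mu(\theta)})|^2d\theta\le1.$$

*Then $|H(\rho_*)|\le C\Lambda^{2\gamma}$, and $|\hat H(t)|+t|\hat H'(t)|\le Ct^{-1/2}\Lambda^{2\gamma_1}$ for $0<t\le1$.*

*Proof.* For $|\operatorname{Re}\zeta|<\pi/2$ put $t=t_0/\cos\zeta$, so that $\operatorname{Re}t>0$, and let

$$\Phi(\zeta)=\frac{t^{1/2}}{1+t}\hat H(t).$$

This function is even and holomorphic. It extends continuously to the closed strip and is $O(e^{-|\operatorname{Im}\zeta|/2})$.

On the line $\zeta=iy$ we have $t=t_0/\cosh y$. The substitution $t=\tanh(\mu(\theta)/2)$ gives

$$\int_{\mathbb R}|\Phi(iy)|^2dy\le2\int_0^{t_0}\frac{|\hat H(t)|^2\,dt}{\sqrt{1-t^2/t_0^2}}=\int_0^\pi\frac{\kappa|H(e^{-\mu(\theta)})|^2}{1+\kappa^2\sin^2(\theta/2)}\,d\theta\le\kappa.$$

On the line $\zeta=\pi/2+iy$ we have $t=it_0/\sinh y$, so $|t|\,dy\le|dt|$. Since $|d\rho|=2|dt|/|1+t|^2$, the integral of $|\Phi|^2$ over this line is at most $\Lambda^2/2$.

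Thus $\Lambda^{-2\zeta/\pi}\Phi(\zeta)$ has $L^2$ norm at most $C$ on both lines. Cauchy's formula and the Cauchy–Schwarz inequality bound it by a constant $C_\xi$ on each line $\operatorname{Re}\zeta=\xi\in(0,\pi/2)$. By evenness of $\Phi$ and the maximum principle,

$$|\Phi(\zeta)|\le C_\xi\Lambda^{2\xi/\pi}\qquad(|\operatorname{Re}\zeta|\le\xi).\tag{14}$$

Taking $\zeta=\xi=\pi\gamma$, which corresponds to $t=\sqrt3$, proves the first claim.

Now take $\xi=\pi\gamma_1$. The cosine maps the strip $|\operatorname{Re}\zeta|<\xi$ onto

$$\{a+ib:\ a>0,\ a^2/\cos^2\xi-b^2/\sin^2\xi>1\}.$$

Since $\cos\xi<t_0$, this region contains $t_0/t'$ whenever $0<t\le1$ and $|t'-t|\le ct$. So (14) gives $|\hat H(t')|\le Ct^{-1/2}\Lambda^{2\gamma_1}$ on these discs. Cauchy's estimate finishes the proof. ∎

The discrete adjoint controls $G$ only at finitely many points of the segment. The next proof passes from these samples to Lemma 3.1 with no loss beyond a constant. Put $\eta=\delta/12$.

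**Theorem 3.2.** *Let $h^4\le\epsilon\le1$, and let $g\in W_h^\pm$ satisfy $[g]_\epsilon\le1$. Then*

$$h^{1/2}|g_0|\le C\epsilon^{-\gamma},\tag{15}$$

$$|\hat G(t)|+t|\hat G'(t)|\le Ct^{-1/2}\epsilon^{-\gamma_1}\qquad(h^{1-2\eta}\le t\le1).\tag{16}$$

*Proof.* Put $\Lambda=\epsilon^{-1/2}\le h^{-2}$, so that $\|g\|\le\Lambda$ and $\|S_h^*g\|\le1$. Below, $k$ has the parity of $g$. By (9),

$$(g,S_he_k^h)=2\sqrt2\,h^{1/2}G(\rho_k)+O(\Lambda e^{-ck})\qquad(1\le k\le N).\tag{17}$$

Let $\Psi(\theta)=G(e^{-\mu(\theta)})$ and $J=[h^{1-\eta},\pi]$. If $\theta_k\in J$, then $k\ge ch^{-\eta}$. So (10) and (17) give

$$h\sum_{\theta_k\in J}|\Psi(\theta_k)|^2\le C.$$

By (12), $|G(\rho)|\le\Lambda(1-|\rho|^2)^{-1/2}$ in the unit disc. The function $\mu$ is holomorphic near $[0,\pi]$ and satisfies $\mu(\theta)\ge c\theta$ on that interval. Hence $\operatorname{Re}\mu\ge c\theta$ on a disc of radius comparable to $\theta$ about each $\theta\in(0,\pi]$. Fix an integer $p\ge3/\eta$. Cauchy's estimates give

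$$|\Psi(\theta)|\le C\Lambda\theta^{-1/2},\qquad|\Psi^{(p)}(\theta)|\le C\Lambda\theta^{-p-1/2}.$$

For $\theta\in J$, interpolate $\Psi$ at the $p$ nearest points $\theta_k\in J$. These have spacing $2\pi/N$ and lie within $Ch$ of $\theta$. The Lagrange coefficients are therefore bounded, and the remainder is at most $C\Lambda h^{p\eta-1/2}\le C$. Squaring and integrating, we obtain $\int_J|\Psi|^2d\theta\le C$.

To deal with $\theta<h^{1-\eta}$, set $a=h^{1-2\eta}$ and

$$\hat H(t)=\Big(\frac t{t+a}\Big)^p\hat G(t).$$

Then $H$ is holomorphic near the closed unit disc, and $|H|\le|G|$ on it. Since $\tanh(\mu(\theta)/2)\le C\theta$,

$$\int_0^{h^{1-\eta}}|H(e^{-\mu(\theta)})|^2d\theta\le C\Lambda^2\int_0^{h^{1-\eta}}\Big(\frac\theta a\Big)^{2p}\frac{d\theta}\theta\le C\Lambda^2h^{2p\eta}\le C.$$

By (12) and Parseval's identity, $\int_{|\rho|=1}|H|^2|d\rho|\le2\pi\Lambda^2$. So Lemma 3.1 applies to $H/C$.

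For $t\ge a$, the factor $(1+a/t)^p$ and $t$ times its derivative are bounded. This gives (16) and $|G(\rho_*)|\le C\epsilon^{-\gamma}$. Finally, (15) follows from (12) and (13). ∎

### 3.2. The lower bound.

**Theorem 3.3.** *For $h^4\le\epsilon\le1$ and either sign, there is $g\in W_h^\pm$ with $[g]_\epsilon\le C$ and $h^{1/2}g_0\ge c\epsilon^{-\gamma}$.*

*Proof.* Write $\Lambda=\epsilon^{-1/2}=e^{\pi\tau/2}$ and $\chi(w)=\cosh(\tau\arccos w)$. The two boundary values of the principal arccosine on $[1,\infty)$ differ only in sign, so $\chi$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. From $|\chi(w)|\le\cosh(\tau\operatorname{Re}\arccos w)$ we get

$$|\chi|\le\Lambda^2\ \text{ everywhere},\qquad|\chi|\le\Lambda\ \text{ for }\operatorname{Re}w\ge0,\qquad|\chi|\le1\ \text{ on }[1,\infty).$$

Moreover $\chi(t_0/\sqrt3)=\cosh(\pi\gamma\tau)\ge\frac12\epsilon^{-\gamma}$.

The function

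$$F(\rho)=(1-\rho)^5\chi\Big(t_0\frac{1+\rho}{1-\rho}\Big)$$

is holomorphic on $\mathbb C\setminus[1,\infty)$ and has real Taylor coefficients $a_m$ at the origin. Deform the contour in Cauchy's formula onto the circle $|\rho|=2$ and the two sides of $[1,2]$. This gives

$$|a_m|\le C\Lambda^2\Big(2^{-m}+\int_1^2(x-1)^5x^{-m-1}dx\Big)\le C\Lambda^2(1+m)^{-6}.$$

Set $G(\rho)=(1-\rho)^5\sum_{m\le M-5}a_m\rho^m$. On the closed unit disc, $G$ differs from $(1-\rho)^5F$ by at most $C\Lambda^2h^5\le Ch$. Consequently

$$\max_{|\rho|\le1}|G|\le C\Lambda,\qquad|G(\rho_k)|\le C\quad(0\le k\le N),\qquad G(\rho_*)\ge c\epsilon^{-\gamma}.$$

For $0<\rho\le1$ we also have

$$\rho^{2M}|G(1/\rho)|\le(1-\rho)^5\rho^M\sum|a_m|\le Ch^5\Lambda^2\le C.$$

Define $g$ on the bottom side by (11), on the top side by parity, and by zero on the side $x_1=1$. By (12), $\|g\|\le C\Lambda$. By (9), for $k$ of the parity of $g$,

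$$(g,S_he_k^h)=2e_k(0)h^{1/2}\,\frac{G(\rho_k)+\rho_k^{2M}G(1/\rho_k)}{1+\rho_k^{2M}}=O(h^{1/2}).$$

The products with the other $k$ vanish, so (10) gives $\|S_h^*g\|\le C$. The lower bound for $h^{1/2}g_0$ follows from (12) and (13). ∎

The operator $B=S_hS_h^*$ leaves $W_h^\pm$ invariant. For $d\in W_h^\pm$,

$$\|(B+\epsilon)^{-1/2}d\|=\sup\{(g,d):\ g\in W_h^\pm,\ [g]_\epsilon\le1\}.\tag{18}$$

Define $w^\pm\in W_h^\pm$ by $(g,w^\pm)=h^{1/2}g_0$ for all $g\in W_h^\pm$. Let $E_\epsilon$ be the spectral projection of $B$ for $[\epsilon,\infty)$. The next result shows that the lower bound survives on the part of the spectrum that regularization retains.

**Corollary 3.4.** *For $h^4\le\epsilon\le\epsilon_0$,*

$$c\epsilon^{-\gamma}\le\|E_\epsilon(B+\epsilon)^{-1/2}w^\pm\|\le\|(B+\epsilon)^{-1/2}w^\pm\|\le C\epsilon^{-\gamma}.$$

*Proof.* Let $\nu$ be the spectral measure of $w^\pm$ for $B$, and let $I(\epsilon)=\int(\lambda+\epsilon)^{-1}d\nu$. By (18) and Theorems 3.2 and 3.3, $c\epsilon^{-2\gamma}\le I(\epsilon)\le C\epsilon^{-2\gamma}$ on $[h^4,1]$. This gives the upper bound. If $K\ge1$ and $K\epsilon\le1$, then

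$$\int_{[\epsilon,\infty)}\frac{d\nu}{\lambda+\epsilon}\ge I(K\epsilon)-\int_{[0,\epsilon)}\frac{d\nu}{\lambda+K\epsilon}\ge I(K\epsilon)-\frac2KI(\epsilon)\ge\Big(cK^{-2\gamma}-\frac{2C}K\Big)\epsilon^{-2\gamma}.$$

Since $2\gamma<1$, the bracket is positive for a large fixed $K$. Take $\epsilon_0=1/K$. ∎

## 4. Convergence of the discrete scheme for the Cauchy problem.

We now show that the leading part of $S-S_h$ has rank one in each parity class. For $z>0$ define

$$\alpha(z)=\frac{6(\cosh z-1)}{z^2(2+\cosh z)},\qquad\beta(z)=\frac1{z^2}\Big(z-\frac{3\sinh z}{2+\cosh z}\Big),$$

and put $\beta(0)=0$. We have $|\alpha(z)-1|\le Cz^2$ and $0<\alpha(z)\le6z^{-2}$. The bracket in $\beta$ has derivative $(\cosh z-1)^2/(2+\cosh z)^2$, so

$$0<\beta(z)\le C\min\{z^3,z^{-1}\}.\tag{19}$$

Let $u^\pm$ be the even and odd parts of $u$, and put

$$\ell_h(u)=2\sqrt2\,h^{1/2}\sum_{k\ge1}\beta(z_k)u_k,\qquad m_h(u)=\big(\ell_h(u^+)^2+\ell_h(u^-)^2\big)^{1/2}.$$

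For $0\le s<3/2$,

$$ch^s\le\sup_{\|u\|_s\le1}m_h(u)\le Ch^s.\tag{20}$$

The upper bound follows from (19) and the Cauchy–Schwarz inequality. For the lower bound, let $u$ be the sum of the $e_k$ with $k$ even and $4\le z_k\le8$. Then $\|u\|_s\le Ch^{-1/2-s}$ and $\ell_h(u)\ge ch^{-1/2}$.

The remainders below are measured by

$$r=h^s\epsilon^{-\gamma_1}+h^{2-\delta}\epsilon^{-1/2}.$$

**Lemma 4.1.** *Let $0\le s<3/2$ and $h^4\le\epsilon\le1$. Suppose that $u\in H^s(\Gamma_2)$ and $g\in W_h^\pm$ have the same parity and $[g]_\epsilon\le1$. Then*

$$|(g,(S-S_h)u)-\ell_h(u)h^{1/2}g_0|\le Cr\|u\|_s.$$

*Proof.* Let $\Lambda=\epsilon^{-1/2}$, let $k$ have the parity of $g$, and set

$$D_k=(g,(S-S_h)e_k)-2\sqrt2\,h\beta(z_k)g_0.$$

It suffices to show that $\sum(1+k)^{-2s}D_k^2\le Cr^2$.

Direct integration shows that

$$\int_0^1\varphi_m(x)\Big(e^{-zx/h}-\alpha(z)\sum_ne^{-zn}\varphi_n(x)\Big)dx$$

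vanishes for $0<m<M$. It equals $h\beta(z)$ for $m=0$ and $-h\beta(z)e^{-zM}$ for $m=M$. Together with (6) and (12), this gives, for $k\ge1$,

$$(g,Se_k)=2\sqrt2\big(h^{1/2}\alpha(z_k)G(e^{-z_k})+h\beta(z_k)g_0\big)+O(\Lambda e^{-k\pi}).\tag{21}$$

Put $k_1=h^{-3\eta}=h^{-\delta/4}$. We distinguish three ranges.

*The range $k\le k_1$.* By Lemma 2.1(iii), (12) and (19), $|D_k|\le Ck^3h^2\Lambda$. These terms contribute at most $Ck_1^7h^4\Lambda^2\le Ch^{4-2\delta}\Lambda^2$.

*The range $k_1<k\le N$.* By (17), (21) and $Q_he_k=q_ke_k^h$,

$$D_k=2\sqrt2\,h^{1/2}\big(\alpha(z_k)G(e^{-z_k})-q_kG(\rho_k)\big)+O(\Lambda e^{-ck}).$$

The two arguments of $G$ correspond to $t=\tanh(z_k/2)$ and $t=\tanh(\mu_k/2)$. By (8), both lie in $[cz_k,1]\subset[h^{1-2\eta},1]$, and they differ by $O(z_k^3)$. Also $\alpha(z_k)$ and $q_k$ are $1+O(z_k^2)$. Hence (16) gives

$$|D_k|\le Ch^{1/2}z_k^{3/2}\epsilon^{-\gamma_1}+C\Lambda e^{-ck}.$$

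The first term contributes at most $Ch^4\epsilon^{-2\gamma_1}\sum_{k\le N}k^{3-2s}\le Ch^{2s}\epsilon^{-2\gamma_1}$.

*The range $k>N$.* Now $\tanh(z_k/2)\ge c$. By (16) and (21),

$$|D_k|\le Ch^{1/2}z_k^{-2}\epsilon^{-\gamma_1}+|(S_h^*g,e_k)|+C\Lambda e^{-k\pi}.$$

Since $\sum(S_h^*g,e_k)^2\le1$, the first two terms contribute at most $Ch^{2s}\epsilon^{-2\gamma_1}$.

Finally, the exponential terms contribute at most $C\Lambda^2\sum_{k>k_1}e^{-ck}\le Ch^4\Lambda^2$. ∎

The lower bound will hold for a whole class of methods. Call a function $\phi$ on $[0,\infty)$ an *$\epsilon$-filter* if $0\le\lambda\phi(\lambda)\le1$ for all $\lambda$, and $\lambda\phi(\lambda)\ge\frac12$ for $\lambda\ge\epsilon$. Tikhonov regularization with any parameter in $(0,\epsilon]$ is of this form.

**Theorem 4.2.** *Let $0\le s<3/2$, $h^4\le\epsilon\le\epsilon_0$ and $u\in H^s(\Gamma_2)$. Then*

$$\|R_h^\epsilon(S-S_h)u\|\le Cm_h(u)\epsilon^{-\gamma}+Cr\|u\|_s,\tag{22}$$

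*and for every $\epsilon$-filter $\phi$,*

$$\|\phi(S_h^*S_h)S_h^*(S-S_h)u\|\ge c\,m_h(u)\epsilon^{-\gamma}-Cr\|u\|_s.\tag{23}$$

*Proof.* Let $d$ be the orthogonal projection of $(S-S_h)u$ onto $W_h^+\oplus W_h^-$. This space contains the range of $S_h$, so $S_h^*(S-S_h)u=S_h^*d$. By Lemma 4.1 and (18),

$$d=\ell_h(u^+)w^++\ell_h(u^-)w^-+d',\qquad\|(B+\epsilon)^{-1/2}d'\|\le Cr\|u\|_s.$$

We have $\lambda(\lambda+\epsilon)^{-2}\le(\lambda+\epsilon)^{-1}$ for all $\lambda\ge0$, and $\lambda\phi(\lambda)^2\ge\frac14(\lambda+\epsilon)^{-1}$ for $\lambda\ge\epsilon$. Therefore

$$\|R_h^\epsilon d\|\le\|(B+\epsilon)^{-1/2}d\|,\qquad\|\phi(S_h^*S_h)S_h^*d\|\ge\tfrac12\|E_\epsilon(B+\epsilon)^{-1/2}d\|.$$

The spaces $W_h^\pm$ are orthogonal and invariant under $B$, so Corollary 3.4 gives both claims. ∎

**Corollary 4.3.** *Let $0\le s<\min\{4\gamma,3/2\}$. After decreasing $h_0$ and $\epsilon_0$ if necessary, we have for $h^4\le\epsilon\le\epsilon_0$*

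$$ch^s\epsilon^{-\gamma}\le\sup_{\|u\|_s\le1}\|R_h^\epsilon(S-S_h)u\|\le Ch^s\epsilon^{-\gamma}.\tag{24}$$

*The lower bound also holds with $R_h^\epsilon$ replaced by $\phi(S_h^*S_h)S_h^*$, for any $\epsilon$-filter $\phi$.*

*Proof.* Choose $\delta<4\gamma-s$. Since $\epsilon\ge h^4$,

$$\frac r{h^s\epsilon^{-\gamma}}\le\epsilon^{\gamma-\gamma_1}+h^{4\gamma-s-\delta}.$$

The right side is small when $\epsilon_0$ and $h_0$ are small. Now apply (20), (22) and (23). ∎

We can now prove the main result.

**Theorem 4.4.** *Consider (2)-(3) on the uniform meshes of aspect ratio $\kappa$, with $f=0$, $g_N=0$, $g_D=Su$ and $U_{ad}=L^2(\Gamma_2)$. Let $0\le s<\min\{4\gamma,3/2\}$, and let $\epsilon(h)$ be a rule.*

*(i) We have $u_h^{\epsilon(h)}\to u$ in $L^2(\Gamma_2)$ for every $u\in H^s(\Gamma_2)$ if and only if (5) holds.*

*(ii) If $\liminf\epsilon(h)h^{-s/\gamma}=0$, then for all $u$ in a dense $G_\delta$ subset of $H^s(\Gamma_2)$,*

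$$\limsup_{h\to0}\|u_h^{\epsilon(h)}\|=\limsup_{h\to0}\|y_h(u_h^{\epsilon(h)})\|_{1/2,\Omega}=\infty.$$

*In particular, no rule gives convergence for all $u\in L^2(\Gamma_2)$.*

*Proof.* We begin with (ii). Put $\tilde\epsilon=\max\{\epsilon(h),h^4\}$. Since $s<4\gamma$, there is a sequence $h\to0$ along which $h^s\tilde\epsilon^{-\gamma}\to\infty$, and hence $\tilde\epsilon\to0$. The function $(\lambda+\epsilon(h))^{-1}$ is an $\tilde\epsilon$-filter. By Corollary 4.3, the operators $R_h^{\epsilon(h)}(S-S_h):H^s\to L^2$ have unbounded norms. Since $\|R_h^\epsilon S_h\|\le1$, so do the operators $R_h^{\epsilon(h)}S$. The Banach–Steinhaus theorem and Lemma 2.3 give (ii).

This also shows that the second condition in (5) is necessary. For the first condition, take $u=e_0$. Then $Su=S_hu$ and $\|S_hu\|^2=3$. By (7) and Jensen's inequality,

$$\|u_h^\epsilon-u\|\ge(\epsilon(S_h^*S_h+\epsilon)^{-1}e_0,e_0)\ge\frac\epsilon{3+\epsilon}.$$

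So convergence forces $\epsilon(h)\to0$.

Conversely, assume (5). Since $s/\gamma<4$, we have $h^4/\epsilon(h)\to0$. By (24), the operators $R_h^{\epsilon(h)}(S-S_h):H^s\to L^2$ are uniformly bounded for small $h$. By Lemma 2.1(iii),

$$\|R_h^{\epsilon(h)}(S-S_h)e_k\|\le Ck^3h^2\epsilon(h)^{-1/2}\to0$$

for each $k$. By density, the first term in (7) tends to zero for every $u\in H^s(\Gamma_2)$. The second tends to zero by Lemma 2.2. ∎

**Remark 1.** For quasi-uniform meshes and $1\le\sigma\le3/2$, Lemma 3.2 of [7] states that

$$\|y-y_h\|_{0,\Omega}+h\|y-y_h\|_{1,\Omega}\le Ch^\sigma\big(\|f\|_{0,\Omega}+\|g_N\|_{0,\Gamma_1}+\|u\|_{\sigma-1/2,\Gamma_2}\big).$$

Combined with $\|w\|_{0,\Gamma_1}^2\le C\|w\|_{0,\Omega}\|w\|_{1,\Omega}$, this has two consequences.

First, for $1/2\le s\le1$ it bounds the supremum in (24) by $Ch^s\epsilon^{-1/2}$. Corollary 4.3 improves the exponent $1/2$ to $\gamma$ on each uniform family. Since $\gamma\to1/2$ as $\kappa\to0$, no exponent below $1/2$ is valid for all quasi-uniform families.

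Second, nonzero $f\in L^2(\Omega)$ and $g_N\in L^2(\Gamma_1)$ add a term $O(h\epsilon^{-1/2})$ to (7). Under (5), this term tends to zero if $s<2\gamma$. For such $s$, which include $0\le s\le1/2$, condition (5) therefore characterizes convergence for all $f\in L^2(\Omega)$, $g_N\in L^2(\Gamma_1)$ and $u\in H^s(\Gamma_2)$.

## 5. Examples.

We close with three examples on the same domain and meshes.

**Example 5.1.** One boundary value defeats all power rules. Let

$$u=\sum_{j\ge1}\frac{e_{2j}}{\sqrt j\,\log(j+1)}\in L^2(\Gamma_2).$$

Since $\beta>0$, the terms with $4\le z_k\le8$ give $m_h(u)\ge c/|\log h|$. Suppose that $\epsilon(h)=O(h^b)$ for some $b>0$, and put $a=\min\{b/2,1\}$. For small $h$, apply (23) with $s=0$, $\delta=1/2$ and $\epsilon=h^a$. Then

$$\|u_h^{\epsilon(h)}\|\ge\frac{c\,h^{-a\gamma}}{|\log h|}-Ch^{-a\gamma_1}\longrightarrow\infty$$

along the full sequence of meshes.

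**Example 5.2.** A bounded admissible set, as assumed in Theorem 2.6 of [7], need not restore convergence. Let $U_{ad}=\{v:\|v\|\le L\}$ and $\epsilon(h)\to0$. Whenever the unconstrained minimizer has norm greater than $L$, strict convexity forces the constrained minimizer to have norm $L$. By Theorem 4.4(ii), for generic $u$ with $\|u\|<L$, the constrained error has upper limit at least $L-\|u\|$.

Changing the filter does not help either. The proof of Theorem 4.4(ii) applies to any family of $\epsilon(h)$-filters. This includes spectral cut-off, iterated Tikhonov regularization, and the average of two Tikhonov solutions used in Section 5 of [7], where $\epsilon(h)$ is the larger parameter.

**Example 5.3.** Discarding data does restore convergence. Keep only the side $x_1=1$ in the misfit term of (2). The forward operators become

$$\tilde S=\sum_{k\ge0}\frac{P_k}{\cosh(k\pi)},\qquad\tilde S_h=\sum_{k=0}^N\frac{P_k^h}{\cosh(\mu_kM)},$$

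where $P_k$ and $P_k^h$ are the orthogonal projections onto the spans of $e_k$ and $e_k^h$. We have $\|P_k-P_k^h\|\le Ck^2h^2$. By (8), the coefficients are $O(e^{-ck})$ and differ by at most $Ck^3h^2e^{-ck}$. Hence $\|\tilde S-\tilde S_h\|\le Ch^2$.

The proof of Lemma 2.2 is unchanged for these operators. So every rule with $\epsilon(h)\to0$ and $h^4/\epsilon(h)\to0$ converges for all $u\in L^2(\Gamma_2)$. The divergence in Theorem 4.4 is thus caused by fitting exact data on the sides that touch $\Gamma_2$.

Two questions remain open. We have not determined the threshold for $s\ge\min\{4\gamma,3/2\}$. We also do not know whether the nonexistence of a rule for $s=0$ persists on every quasi-uniform family of meshes.
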